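\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}

\title{A Short Proof of Privacy and Utility\\ for Stochastic Recursive Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DP-SRM algorithm of Wang, Jayaraman, Evans and Gu privately finds a point where a
smooth nonconvex empirical risk has expected gradient norm $O(\omega^{2/3})$, using
$O(\omega^{-2})$ stochastic gradients, where $\omega=\sqrt{d\log(1/\delta)}/(n\epsilon)$.
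We give a short proof of this result from first principles, for the same algorithm and
the same noise. Privacy follows from one Gaussian integral and Taylor's formula, with no
appeal to an amplification or composition theorem, and it holds under a weaker
hypothesis. Utility follows from one linear recursion and one descent inequality. We also
show that an assumption used silently in the original proof cannot be dropped, and we give
a small modification of the algorithm that does without it.
\end{abstract}

\section{Introduction}

A model trained on personal records can leak those records. Differential privacy
\cite{DMNS} limits the leakage, at a cost in accuracy and running time. For smooth
nonconvex empirical risk minimization (ERM) with $n$ examples in dimension $d$, both costs
are naturally expressed through
\[
\omega=\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}.
\]
Private gradient descent reaches gradient norm $O(\omega^{1/2})$ \cite{WYX}. Wang,
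Jayaraman, Evans and Gu \cite{WJEG} showed that a private form of stochastic recursive
momentum, DP-SRM, reaches $O(\omega^{2/3})$ with $O(\omega^{-2})$ stochastic gradients.

The hard part of their result is that small random batches amplify privacy. For this they
import a general amplification theorem \cite{WBK} and estimate the binomial series that it
produces. In this paper we prove the whole result, amplification included, without
importing any theorem on privacy or optimization.

\paragraph{Contributions.}
\begin{itemize}
\item We reduce privacy to a comparison of two mixtures of two Gaussians. A single
closed-form estimate bounds all the relevant moments, and only two of them are needed.
There is no series to sum and no passage from integer to real orders. The proof keeps the
numerical constants of \cite{WJEG} and weakens its hypothesis.
\item We derive utility from the same per-example bound that controls the sensitivity. The
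estimation error is a geometrically weighted sum of orthogonal terms, and the descent
argument needs only its first moment.
\item The utility proof in \cite{WJEG} uses $LD_F\ge G^2$ (in the notation of
Section~\ref{sec:prelim}), although the theorem does not list this assumption. Our bound
holds for all values of $LD_F/G^2$ and is theirs when this ratio is bounded below.
Appendix~\ref{app:small} shows that the printed statement fails as the ratio tends to
zero, and recovers the rate in that range by a small modification.
\end{itemize}

\paragraph{Notation.}
All norms are Euclidean, $[n]=\{1,\dots,n\}$, and $\phi_a$ is the density of $N(a,I_d)$.
The symbols $O$, $\Omega$ and $\Theta$ hide positive constant factors, and $\tilde O$ also
hides logarithms.

\section{Related Work}

Table~\ref{tab} lists the closest analyses with the exponent $2/3$. Arora et al.\
\cite{ABG} privatize SpiderBoost, which restarts its estimator in phases. Their result
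needs no condition like \eqref{eq:cond} below, has an extra term in its gradient
complexity, and takes the privacy of subsampled Gaussian noise from earlier work. Tran and
Cutkosky \cite{TC} avoid amplification through tree aggregation, at a higher gradient cost.
Full-batch methods, as in \cite{GLOT}, also avoid amplification, but spend $n$ gradients on
every step.

\begin{table}[ht]
\centering\small
\caption{Analyses that reach gradient norm $\tilde O(\omega^{2/3})$. The dependence on
$G,L,D_F$ is suppressed.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Analysis & Gradient complexity & Privacy rests on\\
\midrule
Wang et al.\ \cite{WJEG} & $O(\omega^{-2})$ & theorem of \cite{WBK}, series estimate, rules of \cite{Mir}\\
Arora et al.\ \cite{ABG} & $\tilde O(\omega^{-2}+n\omega^{-2/3})$ & imported subsampled Gaussian bound\\
Tran and Cutkosky \cite{TC} & $\tilde O(n\omega^{-4/3})$ & tree aggregation across epochs\\
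This paper & $O(\omega^{-2})$ & one Gaussian integral, Taylor's formula\\
\bottomrule
\end{tabular}
\end{table}

Our privacy proof uses several known ideas. Multiplying conditional moments of the
likelihood ratio and then applying Markov's inequality is the method of \cite{ACG,Mir}. The
batch coupling is standard \cite{BBG,BEBP}. The three-density moments in
Lemma~\ref{lem:moment}, and their convexity under subsampling, come from Wang, Balle and
Kasiviswanathan \cite{WBK}. Cutting a second-order Taylor remainder at the scale
$1/(\alpha-2)$ appears in Steinke's treatment of Poisson sampling \cite{Ste}; related
closed-form bounds are in \cite{BDRS,MTZ}. For fixed-size batches, Birrell et al.\
\cite{BEBP} obtain sharper numerical bounds by a longer expansion, whose leading
coefficient corresponds to the case $k=2$ of Lemma~\ref{lem:moment}. The step that we have
not seen elsewhere is the bound of that lemma for every real $k\ge2$, which lets a
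second-order argument give the constants of \cite{WJEG}.

On the optimization side, the estimator is due to Cutkosky and Orabona \cite{CO} and the
step size to Fang et al.\ \cite{FLLZ}. Our descent step adapts the lemma of Cutkosky and
Mehta \cite{CM} on normalized updates, which was applied to private ERM in \cite{TC}.
Normalized recursive momentum is analyzed without privacy in \cite{LJZ}.

\section{Preliminaries}\label{sec:prelim}

A dataset $S$ of $n$ examples defines losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ and
the empirical risk $F=\frac1n\sum_i f_i$. The following assumption is in force throughout.

\begin{assumption}
The loss $f$ of every possible example satisfies $\|\nabla f(\theta)\|\le G$ and
$\|\nabla f(\theta)-\nabla f(\theta')\|\le L\|\theta-\theta'\|$ for all $\theta,\theta'$.
The starting point satisfies $F(\theta^0)-\inf F\le D_F$. The quantities
$G,L,D_F,\theta^0$ are public.
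\end{assumption}

\begin{definition}[\cite{DMNS}]
Let $\epsilon>0$ and $\delta\in(0,1)$. An algorithm $\mathcal M$ is
$(\epsilon,\delta)$-differentially private if
$\PP[\mathcal M(S)\in\mathcal E]\le e^\epsilon\,\PP[\mathcal M(S')\in\mathcal E]+\delta$
for every event $\mathcal E$, whenever $S'$ arises from $S$ by replacing one example.
\end{definition}

All that we need about subsampling is the next inequality, which is proved in
Appendix~\ref{app:mix}.

\begin{lemma}\label{lem:mix}
Let $a,a',c\in\mathbb R^d$ have pairwise squared distances at most $x\le10/7$. For
$\tau\in(0,1)$ put
\[
P=(1-\tau)\phi_c+\tau\phi_a,\qquad Q=(1-\tau)\phi_c+\tau\phi_{a'}.
\]
If $\lambda=\alpha-1>0$ and $1.7\,\tau\alpha\,e^{3\lambda x/2}\le1$, then
$\int P^\alpha Q^{1-\alpha}\le1+3.5\,\alpha\lambda\tau^2x$.
\end{lemma}

\section{Algorithm}

The parameters of DP-SRM are integers $T\ge1$ and $b_0,b\in[n]$, and reals
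$\gamma\in(0,1]$, $\beta\in(0,1)$ and $\zeta,n_0>0$. Define
\[
\alpha=1+\frac{\log(1/\delta)}{(1-\beta)\epsilon},\qquad
\kappa^2=\frac{14T\alpha}{\beta n^2\epsilon},\qquad
r=\frac{\zeta}{n_0L},\qquad
K=(1-\gamma)\frac{\zeta}{n_0}+\gamma G.
\]
Let $K_0=G$, and let $(b_t,K_t)=(b,K)$ for $t\ge1$. The \emph{increment} of example $i$ is
\[
h_i^0=\nabla f_i(\theta^0),\qquad
h_i^t=\nabla f_i(\theta^t)-(1-\gamma)\nabla f_i(\theta^{t-1})\quad(t\ge1).
\]

\paragraph{Algorithm 1 (DP-SRM \cite{WJEG}).}
Set $v^{-1}=0$. For $t=0,\dots,T-1$, independently draw a uniform subset
$\cB_t\subseteq[n]$ of size $b_t$ and a vector $u^t\sim N(0,\kappa^2K_t^2I_d)$, and compute
\[
y^t=\frac1{b_t}\sum_{i\in\cB_t}h_i^t+u^t,\qquad
v^t=(1-\gamma)v^{t-1}+y^t,\qquad
\theta^{t+1}=\theta^t-\frac{r\,v^t}{\max\{\|v^t\|,2\zeta\}}.
\]
Return an iterate $\tilde\theta$ drawn uniformly from $\theta^0,\dots,\theta^{T-1}$.

\medskip
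This is the original algorithm with its terms regrouped. In the notation of \cite{WJEG},
$v^t$ is $\mathbf v_p^t$, $\kappa G$ is $\sigma_0$, and $\kappa K$ is $\sigma$. We leave out
the last estimator $\mathbf v_p^T$, which is never used.

Every step has length at most $r$. For $t\ge1$ we have
$h_i^t=(1-\gamma)(\nabla f_i(\theta^t)-\nabla f_i(\theta^{t-1}))+\gamma\nabla f_i(\theta^t)$.
Hence, for every possible example and every history,
\begin{equation}\label{eq:inc}
\|h_i^t\|\le K_t\qquad(t\ge0).
\end{equation}
Both guarantees come from this bound.

\section{Main Theoretical Results}

\begin{theorem}[Privacy]\label{thm:priv}
Let $\sigma'=\kappa\min\{b_0,b\}/2$ and $\tau=\max\{b_0,b\}/n$. If
\begin{equation}\label{eq:cond}
\sigma'^2\ge0.7\qquad\text{and}\qquad
\alpha-1\le\frac23\,\sigma'^2\log\frac1{1.7\,\tau\alpha},
\end{equation}
then Algorithm~1 is $(\epsilon,\delta)$-differentially private, even if all its estimators
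and iterates are published.
\end{theorem}

\begin{remark}
The privacy theorem of \cite{WJEG} has the same $\sigma'$ and $\tau$, with $1+\sigma'^2$ in
place of $1.7$. Since $1+\sigma'^2\ge1.7$, its hypothesis implies \eqref{eq:cond}.
\end{remark}

\begin{theorem}[Utility and gradient complexity]\label{thm:util}
Fix $\beta$, let $\epsilon\le\log(1/\delta)$, and set $n_0=LD_F/G^2$. Run Algorithm~1 with
\begin{equation}\label{eq:par}
\zeta=\Theta\big((GLD_F\omega^2)^{1/3}\big),\quad
\gamma=\Theta\Big(\frac{\zeta}{n_0G}\Big),\quad
T=\Theta\Big(\frac{n_0LD_F}{\zeta^2}\Big),\quad
b_0,b=\Theta\Big(\frac{G}{n_0\zeta}\Big).
\end{equation}
Then it computes $O\big((n\epsilon)^2/(d\log(1/\delta))\big)$ stochastic gradients, and
$\E\|\nabla F(\tilde\theta)\|=O\big((1+1/n_0)\zeta\big)$. In particular, if
$n_0=\Omega(1)$,
\[
\E\|\nabla F(\tilde\theta)\|
=O\Bigg(\bigg(\frac{\sqrt{GLD_F\,d\log(1/\delta)}}{n\epsilon}\bigg)^{2/3}\Bigg).
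\]
The hidden constants depend only on $\beta$ and on the constants in the hypotheses.
\end{theorem}

\begin{remark}[Comparison with the original statement]
The choices \eqref{eq:par} are those of \cite{WJEG}. The proof there also treats $\beta$ as
a constant and takes $\epsilon\le\log(1/\delta)$. It uses $n_0\ge1$ when it treats a step
size $\eta_t\le1/(2n_0L)$ as being at most $1/(2L)$. The original statement further assumes
\begin{equation}\label{eq:orig}
n\epsilon\ge C\max\bigg\{\frac{G^8\log^2(1/\delta)}{(LD_Fd)^4},\
\frac{G^2\sqrt{d\log(1/\delta)}}{LD_F}\bigg\}.
\end{equation}
The second term makes $\gamma=\Theta((\omega/n_0)^{2/3})$ at most $1$, as the algorithm
requires. We do not need the first.
\end{remark}

\begin{remark}[Large datasets]
Let $n\to\infty$ in \eqref{eq:par} with $d,\epsilon,\delta,G,L,D_F$ fixed. Then
$\sigma'^2=\Theta(n^{2/3})$ and $\tau=\Theta(n^{-1/3})$, so \eqref{eq:cond} holds for all
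large $n$. The original privacy hypothesis eventually fails, because
$\tau\alpha(1+\sigma'^2)\to\infty$.
\end{remark}

\section{Proof of the Main Results}

\subsection{Privacy Guarantee}\label{sec:priv}

Let $S$ and $S'$ differ in example $n$, and put $\lambda=\alpha-1$. Condition
\eqref{eq:cond} forces $\tau<1$, so we may generate $\cB_t$ as follows. Draw a uniform set
$\cJ_t\subseteq[n-1]$ of size $b_t-1$ and a uniform index $j_t\in[n-1]\setminus\cJ_t$. Take
$\cB_t=\cJ_t\cup\{n\}$ with probability $\tau_t=b_t/n$, and $\cB_t=\cJ_t\cup\{j_t\}$
otherwise. We show that the whole transcript $Z=(\cJ_t,j_t,y^t)_{t<T}$ is private.

Condition on $(\cJ_t,j_t)$ and on the transcript of the earlier rounds. This fixes
$\theta^0,\dots,\theta^t$, in the same way for both datasets. The vector
$y^t/(\kappa K_t)$ then has densities
\[
P_t=(1-\tau_t)\phi_c+\tau_t\phi_a\ \text{ under }S,\qquad
Q_t=(1-\tau_t)\phi_c+\tau_t\phi_{a'}\ \text{ under }S'.
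\]
The three means differ only in the one increment that completes the batch. By
\eqref{eq:inc}, their pairwise squared distances are at most $x_t=4/(\kappa b_t)^2$. Since
$x_t\le1/\sigma'^2$ and $\tau_t\le\tau$, condition \eqref{eq:cond} gives the hypotheses of
Lemma~\ref{lem:mix}. Therefore
\[
\int P_t\,(P_t/Q_t)^\lambda\le1+3.5\,\alpha\lambda\tau_t^2x_t
=1+\frac{14\alpha\lambda}{n^2\kappa^2}=1+\frac{\lambda\beta\epsilon}{T}.
\]
The law of $(\cJ_t,j_t)$ does not depend on the data, so the likelihood ratio of $Z$ is
$R=\prod_tP_t/Q_t$. Taking conditional expectations from the last round to the first gives
$\E_SR^\lambda\le e^{\lambda\beta\epsilon}$. By Markov's inequality,
\[
\PP_S[R>e^\epsilon]\le e^{-\lambda(1-\beta)\epsilon}=\delta.
\]
Splitting an event according to whether $R\le e^\epsilon$ yields
$\PP_S[Z\in\mathcal E]\le e^\epsilon\,\PP_{S'}[Z\in\mathcal E]+\delta$. Everything published
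is a function of $Z$ and an independent random index. This proves
Theorem~\ref{thm:priv}.\qed

\subsection{Utility Guarantee}\label{sec:util}

\paragraph{Estimation error.}
Let $\Delta^t=v^t-\nabla F(\theta^t)$ and $\xi^t=y^t-\bar h^t$, where
$\bar h^t=\frac1n\sum_ih_i^t$. The true gradient obeys the recursion for $v^t$ with
$\bar h^t$ in place of $y^t$. Subtracting the two recursions gives
\[
\Delta^t=\sum_{s=0}^t(1-\gamma)^{t-s}\xi^s.
\]
Given the past, $\xi^t$ has mean zero, so these terms are orthogonal. The vectors
$h_i^t-\bar h^t$ sum to zero, so two of them drawn without replacement have nonpositive
expected inner product. With \eqref{eq:inc}, this gives
\[
\E\|\xi^t\|^2\le\nu^2K_t^2,\qquad\text{where }\ \nu^2=\frac1{\min\{b_0,b\}}+d\kappa^2.
\]
Hence $\E\|\Delta^t\|^2\le\nu^2\big((1-\gamma)^{2t}G^2+K^2/\gamma\big)$, and so
\begin{equation}\label{eq:err}
\E\|\Delta^t\|\le\nu\big((1-\gamma)^tG+K/\sqrt\gamma\big).
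\end{equation}

\paragraph{Descent.}
The direction $w^t=v^t/\max\{\|v^t\|,2\zeta\}$ has norm at most $1$. Since
$z^2/(2\zeta)\ge z-\zeta/2$ for all $z$, it satisfies
$\langle v^t,w^t\rangle\ge\|v^t\|-\zeta/2$. By smoothness,
\[
\frac{F(\theta^t)-F(\theta^{t+1})}{r}
\ge\langle\nabla F(\theta^t),w^t\rangle-\frac{Lr}2
\ge\|\nabla F(\theta^t)\|-2\|\Delta^t\|-\frac\zeta2-\frac{Lr}2.
\]
Averaging over $t$ and inserting \eqref{eq:err}, we obtain for every choice of parameters
\begin{equation}\label{eq:master}
\E\|\nabla F(\tilde\theta)\|
\le\frac{n_0LD_F}{\zeta T}+\frac\zeta2\Big(1+\frac1{n_0}\Big)
+2\nu\Big(\frac G{\gamma T}+\frac K{\sqrt\gamma}\Big).
\end{equation}

\paragraph{Parameters.}
Under \eqref{eq:par} we have $Tb=\Theta(GLD_F/\zeta^3)=\Theta(\omega^{-2})$. The algorithm
computes at most $b_0+2Tb$ gradients, which is the claimed complexity. The first term of
\eqref{eq:master} is $O(\zeta)$. In the last term, $K=O(\gamma G)$, and $n_0=LD_F/G^2$ gives
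$\gamma^2T=\Theta(1)$. So both fractions in the bracket are $O(G\sqrt\gamma)$. Finally,
$\alpha=\Theta(\log(1/\delta)/\epsilon)$ gives $d\kappa^2=\Theta(T\omega^2)=\Theta(1/b)$, and
thus $\nu^2=\Theta(1/b)$. The last term is therefore $O(G\sqrt{\gamma/b})=O(\zeta)$. This
proves Theorem~\ref{thm:util}.\qed

\section{Conclusions}

DP-SRM passes $T$ noisy averages of bounded vectors through a linear filter. Seen this way,
its privacy is a statement about two Gaussian mixtures, and its accuracy is a geometric
sum. The privacy argument uses nothing about the increments beyond \eqref{eq:inc}, so it
applies equally to other adaptive sequences of noisy fixed-size batch averages of bounded
vectors.

\appendix

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

We begin with the Gaussian integral. The idea is to bound a $k$-th power by a square, which
has only three terms.

\begin{lemma}\label{lem:moment}
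If $a,a',c$ have pairwise squared distances at most $x$, then for every real $k\ge2$,
\[
\int|\phi_a-\phi_{a'}|^k\,\phi_c^{1-k}\le M_k:=2e^{k(k-1)x/2}\big(1-e^{-k^2x/8}\big).
\]
\end{lemma}

\begin{proof}
We may assume $c=0$ and $\|a'\|\le\|a\|$. Put $\rho=e^{-k^2x/8}$. Completing squares gives
\[
\phi_a^k\phi_0^{1-k}=U^2\phi_{ka},\qquad
\phi_{a'}^k\phi_0^{1-k}=(zU)^2\phi_{ka'},\qquad
\int\sqrt{\phi_{ka}\phi_{ka'}}=e^{-k^2\|a-a'\|^2/8}\ge\rho,
\]
where $U=e^{k(k-1)\|a\|^2/4}$ and $z=e^{-k(k-1)(\|a\|^2-\|a'\|^2)/4}\in[\rho^2,1]$. Since
$k/2\ge1$, we have $|p-q|^k\le(p^{k/2}-q^{k/2})^2$ for $p,q\ge0$. So the integral is at most
\[
U^2\int\big(\sqrt{\phi_{ka}}-z\sqrt{\phi_{ka'}}\big)^2
\le U^2(1+z^2-2\rho z)
=U^2\big(2(1-\rho)-(1-z)(1+z-2\rho)\big).
\]
This is at most $2U^2(1-\rho)\le M_k$, because $1+z\ge1+\rho^2\ge2\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Take expectations under $Q$, and let $Y=P/Q-1=\tau(\phi_a-\phi_{a'})/Q$. Then $Y>-1$ and
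$\E Y=0$. By convexity, $Q^{1-k}\le(1-\tau)\phi_c^{1-k}+\tau\phi_{a'}^{1-k}$. Applying
Lemma~\ref{lem:moment} to the triples $(a,a',c)$ and $(a,a',a')$ gives
\[
\E|Y|^k\le\tau^kM_k\qquad(k\ge2).
\]
The function $M_2=2(e^x-e^{x/2})$ is convex in $x\ge0$, vanishes at $0$, and is less than
$4.27<30/7$ at $x=10/7$. Thus $M_2\le3x$. By Taylor's formula,
\[
\int P^\alpha Q^{1-\alpha}=\E(1+Y)^\alpha=1+\alpha\lambda\,\E[Y^2g(Y)],\qquad
g(y)=\int_0^1(1-s)(1+sy)^{\alpha-2}\,ds.
\]
It remains to show that $\E[Y^2g(Y)]\le3.5\,\tau^2x$. If $\alpha\le2$, then $1+sy\ge1-s$
gives $g\le1$, and we are done.

Now let $m=\alpha-2>0$, so that $\lambda=m+1>1$. We have
$1+sy\le(1+s/m)\max\{1,m|y|\}$, and therefore $(1+sy)^m\le e^s(1+|my|^\lambda)$. Since
$\int_0^1(1-s)e^s\,ds=e-2$,
\begin{equation}\label{eq:two}
\E[Y^2g(Y)]\le(e-2)\,\tau^2\big(3x+(m\tau)^\lambda M_{\lambda+2}\big).
\end{equation}
The two factors of the last term satisfy
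\begin{align*}
(m\tau)^\lambda&=(m/\alpha)^\lambda(\tau\alpha)^\lambda
\le e^{-2}\,e^{-\lambda/2}\,e^{-3\lambda^2x/2},\\
M_{\lambda+2}&\le\tfrac14(\lambda+2)^2\,x\,e^{(\lambda+1)(\lambda+2)x/2}
\le4e^{\lambda/2-1}\,x\,e^{3(\lambda^2+1)x/2}.
\end{align*}
The first line uses $\log(\alpha/m)=\int_{\lambda-1}^{\lambda+1}ds/s\ge2/\lambda$, the
hypothesis on $\tau\alpha$, and $1.7>\sqrt e$. The second uses $1-e^{-s}\le s$, then
$s\le e^{s-1}$ at $s=(\lambda+2)/4$, and
$3(\lambda^2+1)-(\lambda+1)(\lambda+2)=(2\lambda-1)(\lambda-1)\ge0$. In the product,
$\lambda$ cancels:
\[
(m\tau)^\lambda M_{\lambda+2}\le4e^{3x/2-3}\,x\le4e^{-6/7}x\le1.8\,x.
\]
Since $4.8\,(e-2)<3.5$, inequality \eqref{eq:two} completes the proof.
\end{proof}

\section{The Case $LD_F<G^2$}\label{app:small}

Nothing above depends on this appendix. We first show that the restriction
$n_0=\Omega(1)$ in Theorem~\ref{thm:util} cannot be dropped.

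\begin{proposition}
Fix $\epsilon\le\log(1/\delta)$, $\beta$, and the constants in \eqref{eq:par} and
\eqref{eq:orig}. There is a sequence of instances satisfying \eqref{eq:orig} and the
privacy hypothesis of \cite{WJEG} along which the parameters of Theorem~\ref{thm:util} give
$\E\|\nabla F(\tilde\theta)\|/\zeta\to\infty$.
\end{proposition}

\begin{proof}
Let $G=L=1$. Let every $f_i(\theta)$ equal $\|\theta\|^2/2$ on the unit ball and
$\|\theta\|-1/2$ outside it, so that $\|\nabla F(\theta)\|=\min\{\|\theta\|,1\}$. For an
integer $A$ and large $d$, take $n=A^5d$, $D_F=n_0=A/\sqrt d$ and
$\|\theta^0\|=\sqrt{2n_0}$. Then $\omega/n_0=\Theta(A^{-6})$, and \eqref{eq:par} gives
\[
\gamma,r=\Theta(A^{-4}),\quad T=\Theta(A^8),\quad b_0,b=\Theta(A^2d),\quad
\sigma'^2=\Theta(A^2),\quad\tau=\Theta(A^{-3}).
\]
In particular $\tau\alpha(1+\sigma'^2)=\Theta(1/A)$, so all the hypotheses hold once $A$ is a
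large constant.

Fix such an $A$ and let $d\to\infty$, so that $\zeta=rn_0\to0$. With probability $1/2$ we
have $\langle u^0,\theta^0\rangle\ge0$. On this event, for large $d$,
$\|v^0\|=\|\theta^0+u^0\|\ge\sqrt{2n_0}\ge2\zeta$. The first step then has length $r$, so
$\|\theta^1\|\ge r-\sqrt{2n_0}\ge r/2$. Hence
$\E\|\nabla F(\tilde\theta)\|\ge\min\{r/2,1\}/(2T)$, which stays bounded away from zero.
\end{proof}

The failure comes from steps that are too long. Shorter steps and a more accurate first
estimate restore the rate.

\begin{proposition}
Let $LD_F<G^2$ and $\epsilon\le\log(1/\delta)$, fix $\beta$, and suppose
$\omega=O(LD_F/G^2)$, as \eqref{eq:orig} implies. Use \eqref{eq:par} with $n_0=1$. Modify
Algorithm~1 by doubling $\kappa^2$ and replacing $y^0$ with the average of $T$ independent
copies. Then $\E\|\nabla F(\tilde\theta)\|=O(\zeta)$, with $O(\omega^{-2})$ gradients. The
modified algorithm is $(\epsilon,\delta)$-differentially private whenever its parameters
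satisfy \eqref{eq:cond}.
\end{proposition}

\begin{proof}
There are $2T-1$ noisy batch averages. In Section~\ref{sec:priv} each now contributes a
factor of at most $1+\lambda\beta\epsilon/(2T)$, so privacy follows as before. The number of
gradients is still $O(Tb)=O(\omega^{-2})$.

Averaging divides $\E\|\xi^0\|^2$ by $T$, so the term $G/(\gamma T)$ in \eqref{eq:master}
becomes $G\sqrt\gamma/(\gamma T)^{3/2}$. This is $O(G\sqrt\gamma)$, because
$\gamma T=\Theta\big((LD_F/(G^2\omega))^{2/3}\big)=\Omega(1)$. Bounding that term was the only
use of $n_0=LD_F/G^2$ in Section~\ref{sec:util}, so the rest of the proof is unchanged.
\end{proof}

\end{document}
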